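# A Square-Root Law for Social Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In social sampling, each respondent to a poll reports on their friends. We ask how many respondents this can save on a given, known network when opinions are worst-case. Our benchmark is the largest factor $S$ saved by any nonadaptive *monotone* poll, that is, a poll whose estimate never falls when one more person acquires the property being measured.

We give a semidefinite program that, on every network, designs in polynomial time two unbiased polls that each save a factor $\Omega(\sqrt S)$. One draws its respondents independently, and the other is monotone. The square root is optimal for both. On some networks, no poll with independent respondents saves more than $O(\sqrt S)$, whatever its estimator. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm always finds a monotone poll that saves $\Omega(S^{1/2+\delta})$, for any fixed $\delta>0$.

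**Keywords:** Polling, Social networks, Semidefinite programming, Hardness of approximation

## 1. INTRODUCTION

A conventional poll of a large population needs about $1/\epsilon^2$ respondents to estimate a fraction with error $\epsilon$. Dasgupta, Kumar, and Sivakumar [10] proposed lowering this cost by asking respondents about their neighbors in a social network. They analyzed several natural estimators and showed that a regular expander of degree $d$ with near-optimal spectral gap yields a savings factor of order $d$.

This leaves open the question that a pollster actually faces. The network is given, and it is rarely an expander. How much can be saved on this particular network, and how does one find a poll that saves it?

**The framework.** The pollster knows a network $G=(V,E)$ and wants the mean $\bar f$ of an unknown function $f:V\to\{0,1\}$. A respondent can report the values of $f$ at itself and at its neighbors. A *poll* selects respondents at random, with any joint distribution, and computes an estimate from their reports. All polls in this paper are nonadaptive: the selection does not depend on $f$. The error of a poll is its root-mean-square error for the worst $f$. A poll with $r$ respondents and error $\epsilon$ has *savings* $1/(r\epsilon^2)$.

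A poll is *monotone* if, for each outcome of its random choices, raising a value of $f$ cannot lower the estimate. Weighted averages, Horvitz–Thompson estimators, majority votes, and medians of means are all monotone, and so is every estimator in [10]. The respondents may come from a random walk, a stratified sample, or any other design, and each question may depend on who else was selected. Let $S$ be the best savings of a monotone poll on $G$ at error $\epsilon$.

**What the spectrum misses.** A union of two cliques has no spectral gap, yet two respondents determine $\bar f$ exactly. A less visible effect is cancellation. Each of two respondents may have a skewed circle of friends, with the two skews nearly opposite for every $f$. Polling them together is then far better than polling two unrelated people. Such cancellations can involve large groups, and there are exponentially many groups to consider. We determine how much a monotone poll can gain from them.

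**Main results.** Our first result (Theorem 7) holds for every network and every $\epsilon<1/2$. If some monotone poll attains error $\epsilon$ with $r$ respondents, then a polynomial-time algorithm attains error $\epsilon$ with at most
$$50\sqrt r/\epsilon$$
respondents. Its savings are therefore at least $\sqrt S/50$. The poll is unbiased, each respondent reports a single number, and there is no loss depending on the size, degrees, or expansion of the network. The algorithm has two versions. One draws respondents independently, and the other is itself monotone.

Our second result (Theorem 12) shows that independent sampling, which is the method of [10], cannot do better. In its simplest case, two coordinated respondents achieve error $\epsilon$, while independent respondents must number $\Omega(1/\epsilon)$, even with a nonmonotone estimator. The bound $\sqrt r/\epsilon$ is tight up to a constant for every even $r$.

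Our third result (Theorem 16) shows that efficient algorithms cannot find better monotone polls. Under the randomized Exponential Time Hypothesis (ETH), for every fixed $\gamma\in(0,1/2)$, it is hard to distinguish networks where monotone polls need at most $\epsilon^{-\gamma}$ respondents from networks where they need at least $\epsilon^{-1+\gamma}$. Thus $1/2$ is the exact exponent of $S$ that polynomial-time design of monotone polls can guarantee.

Finally, the monotonicity of the benchmark is needed for our guarantee. On some networks one respondent suffices if negative weights are allowed, while monotone polls save only a constant factor (Proposition 17).

## 2. RELATED WORK

The closest work is [10], whose spectral bound extends the expander sampler of Goldreich and Wigderson [13]. Nettasinghe and Krishnamurthy [20] use the friendship paradox to poll networks that are not fully known. These papers analyze particular polls and do not compare them with the best poll for the network.

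Chen, Valiant, and Valiant [9] consider worst-case data under a *given* sampling distribution. They use a semidefinite program to approximate the mean squared error of the best linear estimator within a factor $\pi/2$, and Brown-Cohen [7] gives faster algorithms. Our problem also asks for the sampling distribution, and this is the source of the polynomial gap. Aronow and Lopatto [1] optimize design and unbiased estimator together when units report only on themselves. Kandiros, Harshaw, and Sävje [17] study minimax design for causal experiments on networks, a different observation model. We know of no earlier approximation guarantee or hardness threshold for the savings of social sampling.

Several of our tools are borrowed. Projecting onto linear functions of a Gaussian vector is the standard step behind the $\pi/2$ theorem [22, 19]. Squaring inner products is familiar from work on threshold rank [4], and Buhai et al. [8] prove a quadratic relation between the two ends of a graph's spectrum that is similar in spirit to our Lemma 6. Balancing a sample on a few directions is the cube method [11]; see also [15]. Lemma 3 is a case of Bansal's sub-isotropic rounding [2], proved here for completeness.

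Our hard networks use antithetic sampling [14] on a Cayley graph of quadratic forms, related to the short code [3]. The reduction uses Dinur's PCP theorem [12], the $\ell_1$ isometry of expanders [5], and information-theoretic correlation rounding [4, 21, 6].

## 3. ALGORITHMS

### 3.1 Notation

Let $n=|V|$, and let $N(u)$ consist of $u$ and its neighbors. Let $\mu$ be the uniform probability vector, so that $\bar f=\mu^Tf$. Formally, the random seed of a poll determines respondents $u_1,\dots,u_r$ and a real function $\hat f$ of the values of $f$ on $\bigcup_jN(u_j)$. The poll has error $\epsilon$ if $\mathrm E(\hat f-\bar f)^2\le\epsilon^2$ for every $f$. It is *monotone* if $\hat f$ is nondecreasing in $f$ for every seed. It is *independent* if $u_1,\dots,u_r$ are independent, not necessarily with the same distribution.

For $0<\epsilon<1/2$, let $Q(G,\epsilon)\ge1$ be the least number of respondents in a monotone poll with error $\epsilon$. Thus $S=1/(\epsilon^2Q(G,\epsilon))$.

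For matrices, $\|\cdot\|$ is the operator norm, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $^+$ denotes the pseudoinverse. Let $\mathcal E=\{\Sigma\succeq0:\Sigma_{ii}\le1\text{ for all }i\}$, the set of Gram matrices of vectors of length at most one. As is customary, we ignore numerical precision in solving semidefinite programs.

### 3.2 A semidefinite program

For an integer $k\ge1$, define
$$
\tau_k=\min\Big\{\operatorname{tr}D+\frac nk\operatorname{tr}B\ :\ \sum_up_ux_u=\mu,\quad\sum_up_ux_ux_u^T\preceq D+B\Big\}.\tag{1}
$$
Here $p$ is a probability distribution on $V$, each $x_u\ge0$ is a vector supported on $N(u)$, the matrix $D\succeq0$ is diagonal, and $B\succeq0$. This is a semidefinite program. If $A$ has columns $p_ux_u$, the last constraint reads
$$\begin{pmatrix}D+B&A\\A^T&\operatorname{diag}(p)\end{pmatrix}\succeq0.$$

Respondent $u$ will be asked for $x_u^Tf$. The matrix $D$ accounts for variation that we average away, and $B$ accounts for variation that we correct explicitly.

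On a regular graph whose nontrivial normalized eigenvalues are at most $\lambda$ in absolute value, the estimator of [10] is feasible with $D=\lambda^2I/n$ and $B=\mu\mu^T$. Hence $\tau_k\le\lambda^2+1/k$. At the other extreme, a dominating set of size $s$ gives $\tau_k\le s/k$ with $D=0$.

**FACT 1.** *Suppose $\sum_up_ux_ux_u^T\preceq D+B$ with $D,B\succeq0$. For $p_u>0$, set $y_u=D(D+B)^+x_u$ and $h_u=B(D+B)^+x_u$. Then $x_u=y_u+h_u$, $\sum_up_uy_uy_u^T\preceq D$, and $\sum_up_uh_uh_u^T\preceq B$.*

This holds because $x_u$ lies in the range of $D+B$, and $M(D+B)^+M\preceq M$ whenever $0\preceq M\preceq D+B$.

### 3.3 Two estimators

The first estimator corrects a social sample using an ordinary sample of the same size.

> **Algorithm 1** Independent estimator($k$).
>
> Solve (1), and split $x_u=y_u+h_u$ by Fact 1.
>
> Draw $u_1,\dots,u_k$ from $p$ and $v_1,\dots,v_k$ uniformly, all independently.
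>
> Set $\bar h=\frac1k\sum_jh_{u_j}-\sum_up_uh_u$.
>
> Return $\hat f=\frac1k\sum_jx_{u_j}^Tf-\frac nk\sum_j\bar h(v_j)f(v_j)$.

**LEMMA 2.** *Algorithm 1 is unbiased and has variance at most $\tau_k/k$.*

PROOF. Given $u_1,\dots,u_k$, the mean of $\hat f$ is $\frac1k\sum_jy_{u_j}^Tf+\sum_up_uh_u^Tf$. This has expectation $\bar f$ and variance at most $f^TDf/k\le\operatorname{tr}D/k$. The conditional variance of $\hat f$ is at most $\frac nk\|\bar h\|^2$, and $\mathrm E\|\bar h\|^2\le\operatorname{tr}B/k$. Add the two contributions. □

The correction can have negative weights. To obtain a monotone poll, we instead choose the respondents so that no correction is needed.

**LEMMA 3.** *Given a distribution $p$ and vectors $h_u$ spanning at most $k$ dimensions, one can sample in polynomial time a vector $Z\ge0$ with at most $3k+2$ nonzero entries such that*
$$\mathrm EZ=kp,\qquad\sum_u(Z_u-kp_u)h_u=0,\qquad\operatorname{Cov}Z\preceq2\operatorname{diag}(kp).$$

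PROOF. Start at $Z=kp$. Call a coordinate free if it is not an integer, and suppose there are $m>2k+2$ free coordinates. The vectors $g$ on these coordinates with $\sum g_u=0$ and $\sum g_uh_u=0$ form a space $\mathcal K$ of dimension greater than $m/2$.

We claim that some $\Gamma\succeq0$ of trace one, with range in $\mathcal K$, satisfies $\Gamma\preceq2\operatorname{diag}\Gamma$. By the minimax theorem and continuity, it suffices to find, for each $Y\succ0$, a nonzero $g\in\mathcal K$ with $g^TYg\le2g^T(\operatorname{diag}Y)g$. The matrix $(\operatorname{diag}Y)^{-1/2}Y(\operatorname{diag}Y)^{-1/2}$ has trace $m$, so at most $m/2$ of its eigenvalues exceed $2$. Such a $g$ therefore exists.

Write $\Gamma=\sum_ig_ig_i^T$ with nonzero $g_i\in\mathcal K$. Let $s_i^\pm>0$ be the least $s$ at which $Z\pm sg_i$ has a new integer coordinate. Choose $i$ with probability proportional to $1/(s_i^+s_i^-)$. Then move to $Z\pm s_i^\pm g_i$ with probability $s_i^\mp/(s_i^++s_i^-)$. This step has mean zero and covariance proportional to $\Gamma$.

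After at most $n$ steps, at most $2k+2$ coordinates are free. Since $\sum Z_u=k$, at most $k$ others are nonzero. Covariances of martingale steps add, so $\operatorname{Cov}Z\preceq2\operatorname{diag}(\operatorname{Cov}Z)$. Finally, $Z_u$ stays between $\lfloor kp_u\rfloor$ and $\lceil kp_u\rceil$, so $\operatorname{var}(Z_u)\le kp_u$. □

> **Algorithm 2** Balanced estimator($k$).
>
> Solve (1). Let $B'$ keep the $k$ largest eigenvalues of $B$, and let $D'=D+(\operatorname{tr}B/k)I$.
>
> Split $x_u=y_u+h_u$ by Fact 1, applied to $D'$ and $B'$.
>
> Sample $Z$ by Lemma 3, and return $\hat f=\frac1k\sum_uZ_u\,x_u^Tf$.

**LEMMA 4.** *Algorithm 2 is monotone and unbiased, uses at most $3k+2$ respondents, and has variance at most $2\tau_k/k$.*

PROOF. Since $B-B'\preceq(\operatorname{tr}B/k)I$, Fact 1 applies. The $h_u$ lie in the range of $B'$, so Lemma 3 applies as well. All weights are nonnegative, and $\hat f-\bar f=\frac1k\sum_u(Z_u-kp_u)y_u^Tf$. This has mean zero and variance at most $\frac2kf^TD'f\le\frac2k\operatorname{tr}D'=2\tau_k/k$. □

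### 3.4 Comparing with the best monotone poll

We now bound $\tau_k$ in terms of an arbitrary monotone poll. The first step makes that poll linear and unbiased.

**LEMMA 5.** *Suppose a monotone poll with $r$ respondents has error $\epsilon>0$. Then there is a random vector $W\ge0$, always supported on a union of $r+1$ neighborhoods, such that $\mathrm EW=\mu$ and*
$$\mathrm E\,(W-\mu)^T\Sigma(W-\mu)\le26\epsilon^2\qquad\text{for all }\Sigma\in\mathcal E.$$

PROOF. Fix $\Sigma\in\mathcal E$. Let $\Sigma'$ be $\Sigma/2$ with its diagonal entries raised to $1$, so that $\Sigma'\succeq(\Sigma+I)/2$. Draw a centered Gaussian vector $g$ with covariance $\Sigma'$, and set $f(i)=\mathbf 1[g_i>0]$. Fix a seed for which $\mathrm E_g(\hat f-\bar f)^2\le\epsilon^2$.

For a bounded function $F$ of $g$, define
$$a(F)=\nabla_t\,\mathrm EF(g+t)\big|_{t=0}=(\Sigma')^{-1}\mathrm E[gF(g)].$$
The second expression shows that $a(F)^Tg$ is the orthogonal projection of $F$ onto linear functions. Hence $a(F)^T\Sigma'a(F)\le\mathrm EF^2$. The first expression shows that $a(\bar f)=\mu/\sqrt{2\pi}$. It also shows that $w=\sqrt{2\pi}\,a(\hat f)$ vanishes outside the $r$ polled neighborhoods and, by monotonicity, is nonnegative. Taking $F=\hat f-\bar f$ gives
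$$(w-\mu)^T\Sigma(w-\mu)\le4\pi\epsilon^2<13\epsilon^2.$$

By compactness, finitely many vectors $w$ suffice to obtain the strict inequality for all $\Sigma\in\mathcal E$. The minimax theorem then gives a random choice $W_0$ among them with $\mathrm E(W_0-\mu)^T\Sigma(W_0-\mu)\le13\epsilon^2$ for every $\Sigma\in\mathcal E$. Taking $\Sigma=\sigma\sigma^T$ for a suitable sign vector $\sigma$ yields $\|\mathrm EW_0-\mu\|_1^2\le13\epsilon^2$.

It remains to remove the bias. Scale down each coordinate whose mean exceeds $1/n$ so that its mean is $1/n$. The bound $\langle\operatorname{Cov}W_0,\Sigma\rangle\le13\epsilon^2$ survives, because $\mathcal E$ is closed under this scaling. The mean now falls short of $\mu$ by a nonnegative vector of total mass $\beta\le\sqrt{13}\,\epsilon$. Add weight $\beta$ to one node, drawn independently in proportion to this shortfall. This uses one more neighborhood and adds at most $\beta^2$ to $\langle\operatorname{Cov}W,\Sigma\rangle$. □

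The next lemma produces the square root. Respondents can cancel one another's skews, but with nonnegative weights they cannot cancel the squares of those skews. An accurate poll must also estimate second moments well, so the skews must be small to begin with, apart from a few directions.

**LEMMA 6.** *If a monotone poll with $r$ respondents has error $\epsilon>0$, then for every $k$,*
$$\tau_k\le\sqrt{26(r+1)}\,\epsilon+\frac{r+1}k.$$

PROOF. Let $s=r+1$. Write the vector of Lemma 5 as $W=\sum_{j=1}^sm_j\pi_j$, where $m_j\ge0$ and $\pi_j$ is a probability vector on $N(u_j)$. Define
$$p_u=\mathrm E\sum_{j:u_j=u}m_j,\qquad p_ux_u=\mathrm E\sum_{j:u_j=u}m_j\pi_j,\qquad C=\mathrm E\sum_jm_j\pi_j\pi_j^T.$$
Then $p$ is a distribution and $\sum p_ux_u=\mu$. By Jensen's inequality, $\sum p_ux_ux_u^T\preceq C$.

Let $\Sigma\in\mathcal E$ be the Gram matrix of vectors $v_i$. Put
$$M(w)=\sum_iw_iv_iv_i^T,\qquad\bar v_j=\sum_i\pi_j(i)v_i,\qquad T=\sum_jm_j\bar v_j\bar v_j^T.$$
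Jensen's inequality gives $T\preceq M(W)$. Let $\Pi$ be the projection onto the range of $T$, which has rank at most $s$. Then
$$\operatorname{tr}T\le\langle\Pi,M(W)\rangle\le s\|M(\mu)\|+\sqrt s\,\|M(W-\mu)\|_F.$$
We have $\mathrm E\operatorname{tr}T=\langle C,\Sigma\rangle$ and $\|M(\mu)\|=\|\Sigma\|/n$. Moreover,
$$\|M(W-\mu)\|_F^2=(W-\mu)^T(\Sigma\circ\Sigma)(W-\mu),$$
and the entrywise square $\Sigma\circ\Sigma$ belongs to $\mathcal E$. Lemma 5 therefore gives
$$\langle C,\Sigma\rangle-\frac sn\|\Sigma\|\le\sqrt{26s}\,\epsilon.$$

The left side is the minimum of $\langle C-B,\Sigma\rangle$ over $B\succeq0$ with trace $s/n$. By the minimax theorem, one such $B$ satisfies $\max_{\Sigma\in\mathcal E}\langle C-B,\Sigma\rangle\le\sqrt{26s}\,\epsilon$. By semidefinite duality, this maximum is the least trace of a nonnegative diagonal matrix $D\succeq C-B$. These $D$ and $B$ are feasible for (1). □

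**THEOREM 7.** *Let $G$ be any network, let $0<\epsilon<1/2$, and let $r=Q(G,\epsilon)$. From $G$ and $\epsilon$ one can construct in polynomial time an independent poll and a monotone poll, both unbiased and with error $\epsilon$, that each use at most $50\sqrt r/\epsilon$ respondents. Their savings are at least $\sqrt S/50$. Moreover, the least $k^*$ with $\tau_{k^*}\le k^*\epsilon^2/2$ satisfies*
$$(\epsilon k^*/16)^2\le Q(G,\epsilon)\le3k^*+2.$$

PROOF. For $k\ge15\sqrt r/\epsilon$, Lemma 6 gives
$$\tau_k\le(\sqrt{52}+2/15)\sqrt r\,\epsilon\le7.5\sqrt r\,\epsilon\le k\epsilon^2/2.$$
Hence $k^*\le16\sqrt r/\epsilon$. By Lemmas 2 and 4, Algorithms 1 and 2 with $k=k^*$ have error $\epsilon$ and use at most $3k^*+2\le50\sqrt r/\epsilon$ respondents. To find $k^*$, try $k=1,\dots,n$. If none succeeds, then $n<k^*$ and we poll every node. □

## 4. LOWER-BOUND SETUP

**Set systems.** It is convenient to let the respondents be a family $\mathcal F$ of sets that cover a population $\mathcal X$. Polls are defined as before, and Section 3 applies unchanged. Such a system can be realized as an undirected network.

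**LEMMA 8.** *For $0<\beta\le1/2$, one can construct a network with $O(|\mathcal X||\mathcal F|/\beta)$ nodes such that the following conversions preserve the number of respondents.*

*(a) A poll on the set system with error $\epsilon$ and output $W^Tf$, where $W\ge0$, gives a monotone poll on the network with error $\epsilon+\beta$.*

*(b) A poll on the network with error $\epsilon$ gives a poll on the set system with error $2\epsilon$. Monotonicity and independence are preserved.*

PROOF. Create a node for each set and $\lceil|\mathcal F|/\beta\rceil$ clones of each point. Join each set to all clones of its points. The set nodes form at most a $\beta$ fraction of the network.

For (a), apply $W$ to the averages of $f$ over the clones of each point. The mean squared error is convex in $f$, so its bound extends to values in $[0,1]$.

For (b), give each clone the value of its point and each set node the value $0$. Replace each polled clone by a fixed set containing its point. Divide the estimate by the fraction of nodes that are clones. □

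**Quadratic forms.** Let $q\equiv3\pmod4$ be a large prime, and let $\mathcal M$ be the additive group of symmetric $40\times40$ matrices over $\mathbb F_q$. Put $\mathcal R=\{aa^T:a\ne0\}$, which has size $d=(q^{40}-1)/2$. Since $-1$ is not a square, the matrices of rank one form the disjoint union of $\mathcal R$ and $-\mathcal R$.

Let $\psi(t)=e^{2\pi it/q}$. For $z\in\mathcal M$, define
$$\phi_z=q^{-20}\big(\psi(a^Tza)\big)_{a\in\mathbb F_q^{40}},\qquad\theta_z=i\phi_z,\qquad\kappa(z)=\mathrm E_a\,\psi(a^Tza).$$
We regard $\phi_z$ and $\theta_z$ as real unit vectors, using the real part of the Hermitian inner product. Diagonalizing $z$ and evaluating the quadratic Gauss sum gives $\kappa(z)=\pm(i/\sqrt q)^{\operatorname{rank}z}$, with $\kappa=\pm i/\sqrt q$ on $\pm\mathcal R$. The following is immediate.

**FACT 9.** *For $z\ne z'$, the inner product $\langle\theta_z,\theta_{z'}\rangle=\langle\phi_z,\phi_{z'}\rangle=\operatorname{Re}\kappa(z-z')$ is at most $1/q$ in absolute value. The inner product $\langle\phi_\omega,\theta_z\rangle=\operatorname{Im}\kappa(\omega-z)$ equals $\pm q^{-1/2}$ if $\omega\in z\pm\mathcal R$, and is otherwise at most $q^{-3/2}$ in absolute value.*

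**The gadget.** Form $\Omega\subseteq\mathcal M$ by keeping each element independently with probability $q^{-35}$. Independently, give each element of $\mathcal M$ a uniform color $b\in[q]$, and let $\mathcal M_b$ be the color classes. For a *center* $z\in\mathcal M$, define
$$A_z^\pm=\Omega\cap(z\pm\mathcal R),\qquad A_z=A_z^+\cup A_z^-,\qquad x_z^\pm=\frac{|\mathcal M|}{d|\Omega|}\mathbf 1_{A_z^\pm}.$$
The average of $x_z^\pm$ over $z\in\mathcal M$ is exactly the uniform vector $\mu$ on $\Omega$.

**LEMMA 10.** *With probability $1-o(1)$ as $q\to\infty$, the following hold.*

*(a) Every $|A_z^\pm|\le q^5$, and $|A_z\cap A_{z'}|=O(1)$ for all $z\ne z'$. For each color $b$ and sign $\sigma$, the sets $A_z^\sigma$ with $z\in\mathcal M_b$ cover $\Omega$.*

*(b) For every $z$, $\mathrm E_{\omega\in\Omega}|\kappa(\omega-z)|^2\le5q^{-40}$.*

*(c) For every $b$, consider maps $L_2(\Omega)\to L_2(\mathcal M_b)$, with uniform probability measures. The maps $f\mapsto\big((x_z^\pm-\mu)^Tf\big)_z$ have norm $O(q^{-1/2})$, and their average has norm $O(1/q)$.*

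PROOF. There are polynomially many centers, since $|\mathcal M|=q^{820}$. Chernoff and union bounds give the size and covering claims in (a). They also give $|\Omega|\sim q^{-35}|\mathcal M|$ and $|\mathcal M_b|\sim|\mathcal M|/q$. They give (b) as well, because $\mathrm E_{z\in\mathcal M}|\kappa(z)|^2=\Pr_{a,a'}[aa^T=a'a'^T]\le2q^{-40}$.

Suppose that $\omega=z\pm aa^T$ and that $\omega-z'$ has rank one, where $z'\ne z$. Then $z-z'$ has rank at most two, and $a$ lies in its column space. So there are at most $q^2$ such $\omega$. The probability that $c$ of them lie in $\Omega$ is at most $q^{-33c}$. A union bound over pairs, with $c=50$, completes (a).

For (c), let $M^\pm$ be the $\mathcal M\times\mathcal M$ matrix with entries $\mathbf 1[\omega\in z\pm\mathcal R]/d-1/|\mathcal M|$. The characters $z\mapsto\psi(\operatorname{tr}Pz)$, for $P\in\mathcal M$, diagonalize it. The eigenvalue is $0$ for $P=0$ and $(q^{40}\kappa(\pm P)-1)/(q^{40}-1)$ otherwise. Hence $\|M^\pm\|\le2q^{-1/2}$. Averaging the two signs removes the imaginary part, so $\|(M^++M^-)/2\|\le2/q$.

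Let $M$ be any of these three matrices, and let $\lambda$ be its stated norm bound. Its rows and columns have squared length at most $1/d$. We use the matrix Chernoff bound [23]: for independent positive semidefinite $h\times h$ matrices $X_i$ of norm at most $\rho$, and $t\ge6\|\sum\mathrm EX_i\|$,
$$\Pr\Big[\big\|\textstyle\sum X_i\big\|\ge t\Big]\le h\,2^{-t/\rho}.$$
Apply it first to the choice of columns $\Omega$ and then to the choice of rows $\mathcal M_b$. With probability $1-O(|\mathcal M|^{-2})$, the resulting submatrix $M'$ satisfies
$$\|M'\|^2\le36q^{-36}\lambda^2+O(q^{-40}\log q)=O(q^{-36}\lambda^2).$$
The corresponding map in (c) has matrix $(|\mathcal M|/|\Omega|)M'$. Its squared norm between the two $L_2$ spaces is $|\mathcal M|^2\|M'\|^2/(|\Omega||\mathcal M_b|)=O(\lambda^2)$. □

From now on we fix a gadget with these properties.

## 5. LOWER BOUNDS

### 5.1 The cost of independence

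Consider the set system consisting of $s$ disjoint copies of $(\Omega,\{A_z^\pm\})$. Polling both $A_z^+$ and $A_z^-$ cancels most of their error. We show that independent respondents cannot exploit this.

**LEMMA 11.** *Fix an independent poll and a copy in which the expected number of respondents is at most $K$, where $1\le K\le q$. There is a distribution of $f$ on this copy under which every estimator of the copy's mean from these respondents has mean squared error $\Omega(1/(qK))$.*

PROOF. If respondent $j$ is a set $A_{z_j}^{\sigma_j}$ in this copy, let $\kappa_j(\omega)=|\kappa(\omega-z_j)|$. Otherwise let $\kappa_j=0$. Call $\omega$ *light* if $\sum_j\mathrm E\,\kappa_j(\omega)^2\le q^{-20}$. By Lemma 10(b) and Markov's inequality, a fraction $\alpha\ge1/2$ of the points are light.

Set $f=0$ on the other points. On light points, set $f(\omega)=\mathbf 1[G_\omega>0]$, where
$$G_\omega=g_0+\langle\phi_\omega,g\rangle+g_\omega$$
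and the scalars $g_0,g_\omega$ and the vector $g$ are independent standard Gaussians.

Given $g_0$, the covariance of $f(\omega)$ and $f(\omega')$ is at most $|\kappa(\omega-\omega')|$. This is because functions of two jointly Gaussian variables are no more correlated than the variables themselves. With $\Phi$ the normal distribution function, Lemma 10(b) gives
$$\mathrm E\big(\bar f-\alpha\Phi(g_0/\sqrt2)\big)^2=O(q^{-20}).\tag{2}$$

With probability at least $1/2$, both of the following hold:

1. At most $4K$ respondents fall in the copy.
2. Whenever $\omega$ is a light point in the set of respondent $j$, we have $\kappa_l(\omega)\le q^{-5}$ for all $l\ne j$.

Indeed, the first fails with probability at most $1/4$. For the second, condition on respondent $j$ and use independence and Markov's inequality. The total failure probability is at most $K\cdot q^5\cdot q^{-10}\le q^{-4}$.

Condition on respondents satisfying both properties. Reveal $G_\omega$ on the set $O$ of light points that they cover, which determines all their reports. If $\Gamma$ is the Gram matrix of $(\phi_\omega)_{\omega\in O}$, the posterior of $g_0$ is Gaussian with inverse variance
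$$1+\mathbf 1^T(I+\Gamma)^{-1}\mathbf 1=1+\min_y\Big\{\|y\|^2+\sum_{\omega\in O}(1-\langle\phi_\omega,y\rangle)^2\Big\}.$$

Take $y=\sqrt q\sum_j\sigma_j\theta_{z_j}$, summed over the respondents whose sets contain a light point. Their centers are distinct by property 2, so Fact 9 gives $\|y\|^2\le20qK$. Each of the at most $4q^6$ points of $O$ satisfies $|1-\langle\phi_\omega,y\rangle|\le4q^{-7/2}$. The posterior variance of $g_0$ is thus at least $1/(22qK)$.

The posterior mean is a centered Gaussian of variance at most one, so it lies in $[-1,1]$ with constant probability. In that event $\Phi(g_0/\sqrt2)$ has posterior variance $\Omega(1/(qK))$. Since $1/(qK)\ge q^{-2}$, the lemma follows from (2) and the triangle inequality. □

**THEOREM 12.** *For every $s\ge1$ and every sufficiently large prime $q\equiv3\pmod4$, there are a network with $\operatorname{poly}(sq)$ nodes and an $\epsilon=\Theta(1/(q\sqrt s))$ with the following properties. A monotone poll attains error $\epsilon$ with $r=2s$ respondents. Every independent poll with error $\epsilon$, monotone or not, needs $\Omega(\sqrt r/\epsilon)$ respondents, and so has savings $O(\sqrt S)$.*

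PROOF. In each of the $s$ copies, choose an independent uniform center $z$ and estimate the mean by $\frac12(x_z^++x_z^-)^Tf$. These estimates are unbiased, and each has variance $O(q^{-2})$ by Lemma 10(c). Average them and apply Lemma 8 with $\beta=1/(q\sqrt s)$. This gives error $\epsilon=C/(q\sqrt s)$ for an absolute constant $C$.

Now consider an independent poll on the set system with at most $csq$ respondents, for a small constant $c$. At least half of the copies satisfy the hypothesis of Lemma 11 with $K=2cq$. Use its distributions independently on these copies, and set $f=0$ elsewhere. Given the seed and the reports, the copies remain independent, so their posterior variances add. The mean squared error is therefore $\Omega(1/(csq^2))$, which exceeds $4\epsilon^2$ for small $c$. Lemma 8(b) finishes the proof, since $sq=\Theta(\sqrt r/\epsilon)$. □

### 5.2 The cost of computation

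We now hide the cancellations, so that a small group of respondents can cancel only if a given formula is satisfiable. Randomized ETH, together with the sparsification lemma [16], says that 3SAT with $n_0$ clauses has no bounded-error algorithm running in time $2^{o(n_0)}$.

We use the PCP theorem in the following form [12]. A formula with $n_0$ clauses can be converted in polynomial time into a system of two-variable constraints over a constant alphabet. The system has $n_1=n_0\operatorname{polylog}n_0$ variables, each occurring in between one and $O(1)$ constraints. It is satisfiable if the formula is. Otherwise, every assignment violates a constant fraction of its constraints.

**Tuples.** Let $\ell=\lceil\frac1{10}\log_2n_0\rceil$, $t=\ell^3$, and $L=t\ell$. Partition the variables at random into $2^\ell$ blocks. By the bounded differences inequality [18], with high probability each block has $O(n_1/2^\ell)$ variables, and each pair of distinct blocks is joined by an $O(4^{-\ell})$ fraction of the constraints.

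An *item* is a block index in $\{0,1\}^\ell$ together with an assignment to that block satisfying its internal constraints. If some block has no item, we reject the formula. Two items *conflict* if their blocks differ and they violate a constraint between those blocks. A *tuple* is a sequence of $t$ items, no two of which conflict. Its *address* $X\in\{0,1\}^L$ is the concatenation of its block indices.

Suppose bit $j$ of the address belongs to item $i$. Define $\mathrm{sign}_j=(-1)^{X_j}$. Define $\mathrm{key}_j$ to be the tuple with bit $j$ and the assignment of item $i$ erased. Keys can be written with $T=n_0^{0.9+o(1)}$ bits.

**Hashing.** Choose a prime $q\equiv3\pmod4$ with $2^{\ell^5}\le q\le2^{\ell^5+1}$, and let $K=\lfloor q/n_0^{10}\rfloor$. Both $n_0$ and $2^L$ are $q^{o(1)}$. Choose random functions $h_1,\dots,h_T:\{0,1\}^T\to[q]$. With high probability, every real vector $c$ supported on at most $K$ keys satisfies
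$$\frac1T\sum_{l=1}^T\sum_{b\in[q]}\Big|\sum_{e:h_l(e)=b}c_e\Big|\ge\frac12\|c\|_1.\tag{3}$$

We recall the argument of [5]. In a list of $m\le K$ distinct keys, count a collision whenever some $h_l$ maps a key to the same value as an earlier key. The total does not depend on the order. It is at least $mT/4$ with probability at most $2^{mT}(K/q)^{mT/4}\le4^{-mT}$, so with high probability this happens for no list.

Now order the support of $c$ by decreasing $|c_e|$, and let $n_e$ count the collisions of $e$. Summation by parts gives $\sum n_e|c_e|\le T\|c\|_1/4$. The double sum in (3) is at least $T\|c\|_1-2\sum n_e|c_e|$, which proves (3).

**The network.** A *slot* is a pair $(j,l)\in[L]\times[T]$. There are $\Delta=LT=n_0^{0.9+o(1)}$ slots, and the population is $\Omega^\Delta$. For each tuple, and each choice of centers $z_{jl}\in\mathcal M_{h_l(\mathrm{key}_j)}$, include the set
$$\prod_{(j,l)}A_{z_{jl}}^{\mathrm{sign}_j}.$$
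These sets cover the population by Lemma 10(a). Let $G$ be the network given by Lemma 8 with $\beta=1/q$, and let $\epsilon=n_0^2/q$. The whole construction takes time $2^{n_0^{0.9+o(1)}}$. Below we assume that its random choices succeeded and that $n_0$ is large.

**LEMMA 13.** *If the formula is satisfiable, then $Q(G,\epsilon)\le2^L$.*

PROOF. A satisfying assignment gives a tuple at each address. Tuples whose addresses differ only in bit $j$ have the same $\mathrm{key}_j$ and opposite $\mathrm{sign}_j$. For each such pair and each $l$, independently draw a uniform center of the required color, and give it to both tuples in slot $(j,l)$. This selects $2^L$ sets. Output the average over these sets of $\big(\bigotimes_{j,l}x_{z_{jl}}^{\mathrm{sign}_j}\big)^Tf$.

Write each factor as $\mu+(x-\mu)$ and expand, indexing terms by the set $J$ of slots that use $x-\mu$. The term $J=\emptyset$ is $\bar f$.

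At a fixed address the centers are independent, and operator norms multiply under tensor products. By Lemma 10(c), term $J$ therefore has $L_2$ norm at most $(C/\sqrt q)^{|J|}$ for a constant $C$. The terms with $|J|\ge2$ contribute $O(\Delta^2/q)$ in total.

For $J=\{(j,l)\}$, pair the addresses along bit $j$. The last assertion of Lemma 10(c) bounds the average of each pair by $O(1/q)$ in $L_2$.

The total error is thus $O(\Delta^2/q)=o(\epsilon)$. Apply Lemma 8(a). □

**LEMMA 14.** *Suppose $Q(G,n_0\epsilon)<K$. Then there is a random tuple $(Y_1,\dots,Y_t)$, taking at most $K$ values, with the following property. For each $i$, the joint law of the block index of $Y_i$ and the other $t-1$ items is within total variation distance $\ell/n_0$ of the law obtained by resampling that index uniformly.*

PROOF. By Lemma 8(b), the set system has a monotone poll with fewer than $K$ respondents and error $2n_0^3/q$. Apply Lemma 5 to the Gram matrix of the unit vectors
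$$v_\xi=\tfrac1{\sqrt3}\Big(1,\ \Delta^{-1/2}(\phi_{\xi_s})_s,\ \Delta^{-1/2}(e_{\xi_s})_s\Big),\qquad\xi\in\Omega^\Delta,$$
where $s$ ranges over slots and the $e_\omega$ are standard basis vectors. We obtain $w\ge0$, supported on at most $K$ sets, with $\|\sum_\xi(w_\xi-\mu_\xi)v_\xi\|=O(n_0^3/q)$.

The first coordinate shows that $w$ has mass $1+o(1)$. Rescale it to mass one, and let $w^s$ be its marginal in slot $s$. The average of $\phi_\omega$ over $\Omega$ has length at most $1/q$ by Lemma 10(b), and the average of $e_\omega$ has length $|\Omega|^{-1/2}\le1/q$. Hence, in every slot,
$$\Big\|\sum_\omega w^s(\omega)\phi_\omega\Big\|\le\eta,\qquad\|w^s\|_2\le\eta,\qquad\text{where }\eta=O(n_0^{7/2}/q).\tag{4}$$

Assign each point in the support of $w$ to one of the chosen sets containing it, and let $m_u$ be the mass assigned to set $u$. Our random tuple is the tuple of set $u$ with probability $m_u$.

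Fix a slot $s$, in which set $u$ has center $z_u$ and sign $\sigma_u$. For each distinct center $z$ in use, put $\nu(z)=\sum_{u:z_u=z}\sigma_um_u$. We show that $\nu$ is small. Let
$$y=\sqrt q\sum_z\operatorname{sgn}(\nu(z))\,\theta_z,$$
so that $\|y\|^2\le2qK$ by Fact 9. Let $n(\omega)$ count the distinct centers $z$ in use with $\omega\in A_z$. Lemma 10(a) gives $\sum_\omega n(\omega)(n(\omega)-1)=O(K^2)$. For $\omega\in A_{z_u}^{\sigma_u}$, Fact 9 gives
$$\sigma_u\operatorname{sgn}(\nu(z_u))\le\langle\phi_\omega,y\rangle+(n(\omega)-1)+K/q.$$
Average this inequality with respect to $w$, and use (4) and Cauchy–Schwarz:
$$\|\nu\|_1\le\eta\sqrt{2qK}+O(\eta K)+K/q=O(n_0^{-3/2}).$$

Now fix a bit $j$. Let $c_e$ be the sum of $\mathrm{sign}_j\cdot m_u$ over the sets with $\mathrm{key}_j=e$. In slot $(j,l)$, we have $\sum_{e:h_l(e)=b}c_e=\sum_{z\in\mathcal M_b}\nu(z)$. So (3) gives $\|c\|_1\le1/n_0$.

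If bit $j$ belongs to item $i$, then $(\mathrm{key}_j,X_j)$ encodes exactly the block index of $Y_i$ and the other items. Resampling $X_j$ changes their law by $\|c\|_1/2$ in total variation. Resampling cannot increase the distance between two laws. So resampling all $\ell$ bits of the index changes the law by at most $\ell/n_0$. □

The support bound $K$ is far larger than the number of addresses. Its logarithm is nevertheless much smaller than $t^2$, and this is enough to recover an assignment.

**LEMMA 15.** *If a random tuple as in Lemma 14 exists, then the formula is satisfiable.*

PROOF. Permute the items uniformly at random. The resampling property is preserved by convexity. The tuple is now exchangeable and has entropy at most $\log(K\,t!)=O(\ell^5)$.

The conditional entropies $H_a=H(Y_{a+1}\mid Y_1,\dots,Y_a)$ are nonincreasing and sum to $O(\ell^5)$. Thus $H_{\lfloor t/2\rfloor}=O(\ell^5/t)$, and some $a\le t-2$ satisfies
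$$I(Y_{a+1};Y_{a+2}\mid Y_1,\dots,Y_a)=H_a-H_{a+1}=O(\ell^5/t^2)=o(1).$$

Let $P$ be the conditional law of $Y_{a+1}$ given $Y_1,\dots,Y_a$. It is also the conditional law of $Y_{a+2}$. These two items never conflict. By Pinsker's inequality, two independent draws from $P$ therefore conflict with probability $o(1)$, on average over the conditioning. By the resampling property, the block index under $P$ is also $o(1)$-close to uniform on average. Fix a conditioning for which both quantities are $o(1)$.

For each block independently, draw an item from $P$ conditioned on that block. Use any item if the block has probability zero. The expected fraction of pairs of blocks in conflict is $o(1)$. Each pair carries an $O(4^{-\ell})$ fraction of the constraints, so some assignment violates only an $o(1)$ fraction. By the PCP guarantee, the formula is satisfiable. □

**THEOREM 16.** *Assume randomized ETH, and fix $\gamma\in(0,1/2)$ and $C\ge1$. No randomized polynomial-time algorithm, given $G$ and $\epsilon$, distinguishes*
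$$Q(G,\epsilon)\le\epsilon^{-\gamma}\qquad\text{from}\qquad Q(G,C\epsilon)\ge\epsilon^{-1+\gamma}.$$
*Consequently, for fixed $\delta>0$, no such algorithm outputs, on every input, a monotone poll (with its number of respondents) that has error $\epsilon$ and savings $\Omega(S^{1/2+\delta})$.*

PROOF. In the construction, $\epsilon=q^{-1+o(1)}$. If the formula is satisfiable, Lemma 13 gives $Q(G,\epsilon)\le2^L=\epsilon^{-o(1)}$. Otherwise, Lemmas 14 and 15 give $Q(G,C\epsilon)\ge K=\epsilon^{-1+o(1)}$. A polynomial-time distinguisher would therefore solve 3SAT in time $2^{n_0^{0.9+o(1)}}$.

For the last assertion, we may assume $\delta\le1/2$. Take $\gamma=\delta/2$ and $C=1$. In the first case $S\ge\epsilon^{-2+\gamma}$, so the poll would use $O(\epsilon^{-2}S^{-1/2-\delta})=o(\epsilon^{-1+\gamma})$ respondents. This is impossible in the second case. □

### 5.3 Effect of negative weights

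Lemma 6 relies on nonnegative weights. Without them, a respondent can extrapolate from friends who resemble them to a population that does not.

**PROPOSITION 17.** *For every $\epsilon\in(0,1/2)$, there is a network on which a nonmonotone poll attains error $\epsilon$ with one respondent, while $Q(G,\epsilon)\ge1/(108\epsilon^2)-1$.*

PROOF. Let $V=[b]^m$ with $b=\lceil\epsilon^{-2}\rceil$, and join two strings if they agree in at least $m/2$ positions. For $\rho\in[1/2,3/4]$, let $T_\rho f(u)$ be the mean of $f$ when $\lceil\rho m\rceil$ random positions of $u$ are kept and the rest are resampled. Respondent $u$ can compute this quantity.

The operator $T_\rho$ multiplies the degree-$l$ part of the orthogonal decomposition of $f$ by $\binom{\lceil\rho m\rceil}l/\binom ml$. As $m\to\infty$, this tends to $\rho^l$ uniformly in $l$.

The sequences $(\rho^l)_{l\ge0}$, for $\rho\in[1/2,3/4]$, span a dense subspace of $\ell_2$, because a power series vanishing on an interval is zero. So some finite combination of them is within $\epsilon/2$ of $(1,0,0,\dots)$. For large $m$, the same combination of the $T_\rho$ is within $\epsilon$ of $f\mapsto\bar f$ in operator norm. One uniform respondent therefore suffices.

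For the lower bound, let $v_u=m^{-1/2}\sum_ie_{(i,u_i)}$. These are nonnegative unit vectors whose mean has squared length $1/b\le\epsilon^2$. Given a monotone poll with $r$ respondents and error $\epsilon$, define $m_j$ and $\bar v_j$ as in Lemma 6. Each $\bar v_j$ is nonnegative and has $\langle\bar v_j,v_{u_j}\rangle\ge1/2$. Lemma 5 gives
$$27\epsilon^2\ge\mathrm E\Big\|\sum_jm_j\bar v_j\Big\|^2\ge\frac14\,\mathrm E\sum_jm_j^2\ge\frac1{4(r+1)}.\qquad\square$$

## 6. CONCLUSIONS

On every known network, one semidefinite program recovers the square root of the savings of the best nonadaptive monotone poll. Independent respondents suffice for this guarantee and cannot improve it in general. Under randomized ETH, no efficient method of designing monotone polls improves the exponent either.

We have not treated polls that select respondents according to earlier answers. We also leave open how well the best nonmonotone poll can be approximated. Proposition 17 shows that this is a different problem, and that its solution will need to use negative weights.
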